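# A Short Proof of the Regret Bound for Online Nonlinear AUC Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernelized online imbalanced learning (KOIL) algorithm of Hu, Yang, Lyu, King, and So learns a nonlinear classifier from a data stream by optimizing a surrogate of the area under the ROC curve (AUC). Its main guarantee is a regret bound, whose published proof estimates the iterates, the losses, and the gradients in turn and assumes that every update is a descent step. In this paper, we prove the bound by completing a single square, with none of these estimates and no descent assumption. The argument applies to every learning rate in $(0,1)$ and every comparator, and it reduces the term that grows with the number of trials by a factor of more than three. It also avoids an invalid inequality on which the published constant depends. The same identity yields the companion bound for the squared hinge loss.**

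***Index Terms*—AUC maximization, kernel, online learning, pairwise hinge loss, regret.**

## I. Introduction

When one class in a data stream is much rarer than the other, a classifier is better judged by its AUC than by its accuracy. The KOIL algorithm [6], [7] pursues this criterion in a reproducing kernel Hilbert space (RKHS). It pairs each new instance with at most $k$ stored neighbors of the opposite label and takes a subgradient step on the regularized sum of their hinge losses. The main theorem of Hu *et al.* [7, Th. 1] bounds the regret of this update over $T$ trials, giving $O(\sqrt T)$ for a suitable learning rate.

Three difficulties arise in the published proof. First, it needs a bound on the gradient of the regularized risk. That gradient contains the current iterate, so the proof requires an induction on the norm of the iterates, a second lemma on the size of the loss, and a three-term expansion. Second, it controls the risk before each update, whereas the theorem concerns the risk after it. A descent assumption bridges the gap. Third, one of its inequalities fails for $k\ge2$, and the direct repair loses the stated constant.

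We give a different argument in which none of these difficulties occurs. The contributions are the following.

1) We prove [7, Th. 1] from one quadratic identity and the Lipschitz continuity of the hinge. The proof uses no auxiliary lemma and no external regret bound.
2) The conclusion is stronger: descent is not assumed, and both terms of the bound are reduced.
3) We deduce the bound for the squared hinge loss [7, Th. 2] from the same identity.

## II. Related Work

Three lines of research bear on this paper: online AUC maximization, online gradient descent, and proximal methods.

Online AUC maximization with buffers was studied for linear classifiers in [13]. KOIL was introduced in [6] and developed in [7]; see [12] for a survey. A recent analysis of another kernel AUC method [15] also starts by bounding the norm of the classifier.

The proof in [7] combines the analysis of online gradient descent [14] with a bound on the iterates of the kind used in [8]. The shortest version of this route bounds the gradient by the triangle inequality. It gives the right order in $T$, but its constant exceeds that of [7, Th. 1] for every $k\ge2$.

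Proximal methods are the closest to our argument. Forward–backward splitting [5] and composite objective mirror descent [4] linearize the loss and keep the regularizer exact, so that the gradient of the regularizer never needs a bound. We borrow this viewpoint. Our completed square is a quadratic case of the three-point identity [2]. For implicit updates [9], that identity bounds the loss incurred after each update [1]. Tracking the linearization error [11], bounding it in terms of the step length [10], and absorbing a Lipschitz term into a squared distance [1], [3] are also established techniques.

In summary, the tools are classical, but the standard bounds do not give [7, Th. 1] for all $k$ and all learning rates (see Table I). The step we add is to compare the linearization error at the new iterate with its values at *two* points, the previous iterate and the comparator, and to use the nearer one. We are not aware of an earlier proof of the theorem along these lines.

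## III. KOIL for AUC Maximization

### A. Notations and Problem Definition

Let $\mathcal H$ be the RKHS of a kernel $\kappa$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, so that $f(\mathbf x)=\langle f,\kappa(\mathbf x,\cdot)\rangle$. We write $[s]_+=\max\{0,s\}$.

At trial $t$, the learner receives $(\mathbf x_t,y_t)$ with $y_t\in\{-1,+1\}$. Let $N_t$ index its nearest stored instances of the opposite label, where $|N_t|\le k$. The way these instances are stored and selected plays no role below. For $i\in N_t$, put

$$\varphi_{t,i}=y_t\big(\kappa(\mathbf x_t,\cdot)-\kappa(\mathbf x_i,\cdot)\big),\qquad s_{t,i}(f)=1-\langle f,\varphi_{t,i}\rangle. \tag{1}$$

The pairwise hinge loss is $[1-y_t(f(\mathbf x_t)-f(\mathbf x_i))]_+=[s_{t,i}(f)]_+$. Given a penalty parameter $C>0$, the risk at trial $t$ [7, eq. (4)] is

$$\hat{\mathcal L}_t(f)=\frac12\|f\|^2+C\sum_{i\in N_t}[s_{t,i}(f)]_+. \tag{2}$$

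### B. Update Rule and Regret

Let $V_t=\{i\in N_t: s_{t,i}(f_{t-1})>0\}$. With learning rate $\eta$, the KOIL update [7, eqs. (5)–(7)] is

$$f_0=0,\qquad f_t=(1-\eta)f_{t-1}+\eta C\sum_{i\in V_t}\varphi_{t,i}. \tag{3}$$

The regret against a comparator $u\in\mathcal H$ is

$$R_T(u)=\sum_{t=1}^T\big(\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(u)\big). \tag{4}$$

The regret in [7, eq. (10)] is $R_T(f^*)$, where $f^*$ minimizes the batch regularized risk. We keep the conventions of [7, Th. 1]: the risk is evaluated at the updated function $f_t$, the bound involves a single learning rate, and the iterates follow (3) without removal or compensation terms.

## IV. Regret Analysis

In this section, we state the bound and compare its proof with the earlier routes.

*Theorem 1:* Let $0<\xi_1\le X$. Assume that $\kappa(\mathbf x,\mathbf x)\le X^2$ for all $\mathbf x$ and that $\kappa(\mathbf x_t,\mathbf x_i)\ge\xi_1^2$ for all $t$ and all $i\in N_t$. Set $c_p=\sqrt{2X^2-2\xi_1^2}$ and $G=Ckc_p$. Then, for every $\eta\in(0,1)$ and every $u\in\mathcal H$, the iterates (3) satisfy

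$$R_T(u)\le\frac{1-\eta}{2\eta}\|u\|^2+\frac{\eta G^2T}{2}. \tag{5}$$

In particular, with $U=1+Ckc_p^2$, they satisfy the bound of [7, Th. 1]:

$$R_T(f^*)\le\frac{\|f^*\|^2}{2\eta}+\eta Ck\Big((U-1)+\frac12(k+1)Cc_p^2\Big)T. \tag{6}$$

Appendix A contains the whole proof. The following remarks are for comparison and are not used in it.

1) *The published constant.* In [7, eq. (21)], $\|\sum_{i\in V_t}\varphi_{t,i}\|^2$ is bounded by $\sum_{i\in V_t}\|\varphi_{t,i}\|^2\le kc_p^2$, which omits the cross terms. For a counterexample, take a Gaussian kernel and a stream of $k$ negative copies of $\mathbf x'$ followed by one positive instance $\mathbf x\ne\mathbf x'$, with $X=1$ and $\xi_1^2=\kappa(\mathbf x,\mathbf x')$. At the last trial, $f_{t-1}=0$, all $k$ pairs belong to $V_t$, and the squared norm equals $k^2c_p^2$. With this value, the argument of [7] gives $2\eta G^2T$ as the last term, which is weaker than (6) for $k\ge2$. Theorem 1 shows that (6) is nevertheless true.

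2) *The descent assumption.* The condition $\hat{\mathcal L}_t(f_t)\le\hat{\mathcal L}_t(f_{t-1})$ imposed in [7] is a real restriction. At the last trial of the same example, $\hat{\mathcal L}_t(f_{t-1})=Ck$ and $\hat{\mathcal L}_t(f_t)\ge\eta^2G^2/2$. Descent therefore fails whenever $\eta^2Ckc_p^2>2$.

3) *The composite route.* Update (3) is a composite mirror descent step of size $\eta/(1-\eta)$. Combining the bound of [4] with the descent assumption gives (5) with its last term divided by $1-\eta$. This implies (6) for $\eta\le(2k+1)/(3k+1)$, but it diverges as $\eta\to1$. The two-point comparison removes this factor.

**TABLE I. Routes to a regret bound for update (3)**

| Argument | Bounds the iterates | Assumes descent | Coefficient of $\eta G^2T/2$ |
|---|---|---|---|
| [7], as published | Yes | Yes | $3+1/k$ (gap for $k\ge2$) |
| [7], repaired by the triangle inequality | Yes | Yes | $4$ |
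| Composite mirror descent [4] | No | Yes | $1/(1-\eta)$ |
| Appendix A | No | No | $1$ |

## V. Extension to a Smooth Pairwise Hinge Loss

For the squared hinge loss, the risk and the update in [7, Sec. V] are

$$\begin{aligned}
\tilde{\mathcal L}_t(f)&=\frac12\|f\|^2+C\sum_{i\in N_t}[s_{t,i}(f)]_+^2,\\
\tilde f_t&=(1-\eta)\tilde f_{t-1}+2\eta C\sum_{i\in N_t}[s_{t,i}(\tilde f_{t-1})]_+\,\varphi_{t,i},
\end{aligned} \tag{7}$$

with $\tilde f_0=0$. Define $\tilde R_T(u)$ as in (4), using $\tilde{\mathcal L}_t$ and $\tilde f_t$.

*Theorem 2:* Under the assumptions of Theorem 1, if $\eta(1+2Ckc_p^2)\le1$, then every $u\in\mathcal H$ satisfies

$$\tilde R_T(u)\le\frac{1-\eta}{2\eta}\|u\|^2.$$

The proof is in Appendix B. For comparison, [7, Th. 2] bounds the regret against the batch minimizer $\tilde f^*$ by

$$\frac{1}{1-(1+\zeta)\eta}\Big(\frac{\|\tilde f^*\|^2}{2\eta}+(1+\zeta)\eta L^*T\Big),$$

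where $\zeta=2Ck^2c_p^2$ and $L^*>0$ bounds the average risk of $\tilde f^*$. That result implicitly requires $(1+\zeta)\eta<1$, and Theorem 2 implies it throughout this range. As with implicit updates [1], a bound independent of $T$ is possible because the risk is evaluated after the update.

## VI. Conclusion

We proved the KOIL regret bound by completing a square and estimating one remainder term. The proof needs no bound on the iterates or the losses and no descent assumption. It establishes the constant stated in [7], improves it by a factor of more than three, and extends to the squared hinge loss. The compensated update, whose analysis is posed as future work in [7], is not treated here.

## Appendix A
## Proof of Theorem 1

*Proof:* Fix $t$ and write $s_i=s_{t,i}$. Each $s_i$ is $c_p$-Lipschitz, because

$$\|\varphi_{t,i}\|^2=\kappa(\mathbf x_t,\mathbf x_t)-2\kappa(\mathbf x_t,\mathbf x_i)+\kappa(\mathbf x_i,\mathbf x_i)\le c_p^2.$$

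Applying $[s]_+=s+[-s]_+$ to the terms of (2) indexed by $V_t$ gives

$$\hat{\mathcal L}_t(f)=\frac12\|f\|^2+C\sum_{i\in V_t}s_i(f)+r(f),$$

where

$$r(f)=C\sum_{i\in V_t}[-s_i(f)]_++C\sum_{i\in N_t\setminus V_t}[s_i(f)]_+.$$

The function $r$ is nonnegative and $G$-Lipschitz, and $r(f_{t-1})=0$ by the definition of $V_t$. Put $d_j=\|f_j-u\|$ and $\delta=\|f_t-f_{t-1}\|$. Then $r(f_t)-r(u)\le Gd_t$, and also $r(f_t)-r(u)\le r(f_t)-r(f_{t-1})\le G\delta$. Hence

$$r(f_t)-r(u)\le Gm,\qquad m:=\min\{d_t,\delta\}. \tag{8}$$

Next, we complete the square. For a constant $b$ independent of $f$,

$$2\eta\hat{\mathcal L}_t(f)+(1-\eta)\|f-f_{t-1}\|^2=\|f-f_t\|^2+2\eta r(f)+b, \tag{9}$$

since by (1) and (3) both sides equal $\|f\|^2-2\langle f,f_t\rangle+2\eta r(f)$ up to a constant. Subtracting (9) at $f=u$ from (9) at $f=f_t$ yields

$$\begin{aligned}
2\eta\big(\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(u)\big)
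={}&(1-\eta)(d_{t-1}^2-d_t^2)\\
&+2\eta\big(r(f_t)-r(u)\big)-\big(\eta d_t^2+(1-\eta)\delta^2\big).
\end{aligned} \tag{10}$$

By (8), the second line of (10) is at most $2\eta Gm-m^2\le\eta^2G^2$. Summing over $t$ and using $d_0=\|u\|$, we obtain

$$2\eta R_T(u)\le(1-\eta)\|u\|^2+\eta^2G^2T,$$

which is (5). The last term of (6) equals $(3+1/k)\,\eta G^2T/2$, so (6) follows on taking $u=f^*$. □

## Appendix B
## Proof of Theorem 2

*Proof:* Fix $t$, let $a_i=s_{t,i}(\tilde f_{t-1})$, and define

$$\tilde r(f)=C\sum_{i\in N_t}\Big([s_{t,i}(f)]_+^2-[a_i]_+^2-2[a_i]_+\big(s_{t,i}(f)-a_i\big)\Big).$$

The derivative of $s\mapsto[s]_+^2$ is nondecreasing and $2$-Lipschitz, so each summand lies between $0$ and $(s_{t,i}(f)-a_i)^2$. Therefore

$$0\le\tilde r(f)\le Ckc_p^2\|f-\tilde f_{t-1}\|^2.$$

Up to a constant, $\tilde{\mathcal L}_t(f)$ equals $\frac12\|f\|^2-2C\sum_{i\in N_t}[a_i]_+\langle f,\varphi_{t,i}\rangle+\tilde r(f)$. By (7), identities (9) and (10) thus hold for $\tilde{\mathcal L}_t$, $\tilde f_t$, and $\tilde r$, with $d_j=\|\tilde f_j-u\|$ and $\delta=\|\tilde f_t-\tilde f_{t-1}\|$. The second line of (10) is now at most

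$$\big(2\eta Ckc_p^2-(1-\eta)\big)\delta^2\le0.$$

Summing over $t$ gives $2\eta\tilde R_T(u)\le(1-\eta)\|u\|^2$. □
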